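\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{float,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\Ppr}{\Psi_{\mathrm{pr}}}
\newcommand{\Pmaj}{\Psi_{\mathrm{maj}}}

\title{Multi-Attribute Preferences: Minimax Transfer Learning without an Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study entrywise estimation of the Bradley--Terry log-worths of a primary attribute when the same $M$ objects are also compared on $S$ secondary attributes. The existing $\ell_\infty$ transfer bound requires the informative attributes to be known and their pooled comparison probabilities to follow a Bradley--Terry model. We remove both requirements, and reduce the dependence on the dynamic range $\kappa$ from $\kappa^2$ to $\kappa\log(e\kappa)$. Our estimator adapts to the number $k$ of informative attributes and to their distance from the primary attribute, with no separation condition. We also prove lower bounds. For bounded $\kappa$ and equal secondary sample sizes no smaller than the primary one, the estimator is minimax rate-optimal for $k\le S/2$ on random graphs with degrees down to order $\log M$. If the non-informative attributes are unrestricted, it is rate-optimal for every $k$, provided that the degrees grow polynomially and $S$ is not excessively large. The rate is explicit in the confidence level. At level $1-M^{-5}$, transfer can improve the worst-case rate only if the informative attributes form a strict majority. At a fixed level, a minority can suffice, at an additive cost that does not involve $\log M$.
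\end{abstract}

\section{Introduction}
A ranking derived from pairwise comparisons is reliable only if the score of every object is estimated well. Much of the theory for the model of Bradley and Terry (1952) therefore concerns the $\ell_\infty$ error. For a single attribute with bounded log-worths, the optimal order on Erd\H{o}s--R\'enyi comparison graphs is known (Chen et al., 2019; Chen et al., 2022), and recent work treats general graphs (Han et al., 2026; Yang \& Ma, 2026).

Objects are often compared on several attributes, of which one is of primary interest. Hermes et al.\ (2024) proposed to pool the primary data with data from informative secondary attributes and then apply a ridge correction. Their main theorem bounds the $\ell_\infty$ error, with probability $1-O(M^{-5})$, by a multiple of
\begin{equation}
\|\bm u^*-\bm\alpha^*\|_\infty+\kappa^2\sqrt{\frac{\log M}{MpN_{\tr}}}.
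\label{eq:old}
\end{equation}
Here $M$ is the number of objects, $p$ the edge probability, $N_{\tr}$ the pooled number of comparisons per edge, $\bm\alpha^*$ the primary log-worth vector, and $\bm u^*$ a pooled log-worth vector with dynamic range $\kappa$. The theorem has two main restrictions. The pooled probabilities must be exactly those of a Bradley--Terry model, which can fail for arbitrarily similar attributes. In addition, an oracle must supply the informative set. Hermes et al.\ list both as topics for further work.

Related results address other losses or other models. Wang et al.\ (2026) obtain minimax mean squared error rates for Bradley--Terry transfer when the secondary log-worths form a low-rank matrix. Tian and Feng (2023) detect informative sources in generalised linear models under a separation condition. Chakraborty and Maity (2026) determine the cost of unknown discrepancies under Euclidean loss for a fixed number of sources, and bound it when that number grows. Multi-task learning with outlying tasks is studied by Duan and Wang (2023) and Tian et al.\ (2026), and ranking with adversarial voters but no trusted data by Datar et al.\ (2022). Combining a small trusted sample with a large untrusted one is the semi-verified model of Charikar et al.\ (2017). To our knowledge, no earlier result gives the entrywise rate for Bradley--Terry transfer with an unknown informative set.

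We remove both restrictions and quantify the cost of not having the oracle. Our procedures combine the attributes at the level of win rates and convert to log-worths only afterwards. For a known informative set, this gives a bound that implies \eqref{eq:old} under weaker conditions. For an unknown set, the main tool is a randomised filter that consults the primary data only where the secondary attributes disagree. The resulting bound covers every number of informative attributes, from a small minority through a near tie to a large majority, and is accompanied by minimax lower bounds.

Section \ref{sec:method} describes the estimators, Section \ref{sec:theory} states the upper and lower bounds, and Section \ref{sec:conclusion} lists the cases that remain open. All proofs are in the Supplementary material.

\section{Methodology}\label{sec:method}
We write $[M]=\{1,\ldots,M\}$ and $\psi(x)=1/(1+e^{-x})$. A vector is centred if its entries sum to zero. For $\bm\theta\in\mathbb R^M$, put
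\[
\kappa(\bm\theta)=\exp\Big(\max_j\theta_j-\min_j\theta_j\Big),\qquad
K(\bm\theta)=\kappa(\bm\theta)\log\{e\kappa(\bm\theta)\}\le\kappa(\bm\theta)^2.
\]
The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants. These, and the constants in $\lesssim$, $\gtrsim$ and $\asymp$, are universal unless stated otherwise.

\subsection{Bradley--Terry win rates}
The primary attribute has index $0$ and the secondary attributes have indices $1,\ldots,S$. Attribute $s$ is observed $n_s$ times on each edge of a comparison graph $\cG$ on $[M]$ with edge probability $p$. Under the Bradley--Terry model with log-worths $\bm\theta$, object $j$ beats object $l$ with probability $\psi(\theta_j-\theta_l)$.

Split $[M]$ into fixed halves $\mathcal V_1$ and $\mathcal V_2$ of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. Edges between the halves are called cross edges, and the others inner edges. Each object $j$ receives two sets of opponents. The set $\cN_{(j,1)}$ contains its neighbours in the other half. For the second set, arrange the half $\mathcal V_b$ containing $j$ on a circle. Then $\cN_{(j,2)}$ contains the neighbours of $j$ among the $\lfloor(|\mathcal V_b|-1)/2\rfloor$ objects that follow it.

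For an index $i=(j,1)$ or $i=(j,2)$, let $x_{s,i}$ be the proportion of comparisons with $\cN_i$ that object $j$ wins on attribute $s$. Under log-worths $\bm\theta$, its mean given $\cG$ is
\[
F_i(\bm\theta)=\frac1{|\cN_i|}\sum_{l\in\cN_i}\psi(\theta_j-\theta_l).
\]
The $2M$ indices form three \emph{blocks}: $\mathcal V_1\times\{1\}$, $\mathcal V_2\times\{1\}$ and $[M]\times\{2\}$. No edge is used twice within a block. Hence the win rates of a Bradley--Terry attribute within a block are independent given $\cG$.

Algorithm \ref{alg:inv} converts estimated win rates into log-worths. The idea of refining a pilot estimate one coordinate at a time on a separate set of edges is taken from Chen and Suh (2015).

\begin{algorithm}[H]
\caption{Inversion of win rates}\label{alg:inv}
\textbf{Input:} Estimated win rates $\hat{\bm\mu}=(\hat\mu_i)$ and a tolerance $\zeta>0$\\
\textbf{Output:} A centred vector $\hat{\bm\theta}$
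\begin{algorithmic}[1]
\STATE \textbf{Pilot step:} Choose $\tilde{\bm\theta}$ such that $\max_j|F_{(j,1)}(\tilde{\bm\theta})-\hat\mu_{(j,1)}|$ is within $\zeta$ of its infimum over $\mathbb R^M$.
\STATE \textbf{Refinement step:} For each $j$, let $\check\theta_j$ be the solution $x$ of $|\cN_{(j,2)}|^{-1}\sum_{l\in\cN_{(j,2)}}\psi(x-\tilde\theta_l)=\hat\mu_{(j,2)}$.
\STATE Centre $\check{\bm\theta}$ to obtain $\hat{\bm\theta}$.
\end{algorithmic}
\end{algorithm}

\noindent The pilot is chosen by a fixed measurable rule that uses only the cross edges and the values $\hat\mu_{(j,1)}$. If a step is undefined, the output is $\bm0$. The pilot can be found by bisection over $t$, minimising the convex function
\[
\sum_{\text{cross edges }\{j,l\}}\log(e^{\theta_j}+e^{\theta_l})+\sum_j|\cN_{(j,1)}|\big(t|\theta_j|-\hat\mu_{(j,1)}\theta_j\big).
\]
Indeed, a minimiser has misfit at most $t$, and the function is coercive whenever $t$ exceeds the infimum in line 1.

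\subsection{Transfer learning}
Suppose first that a set $\cS\subseteq[S]$ of informative attributes is given. Define
\[
N_{\tr}=n_0+\sum_{s\in\cS}n_s,\qquad
\sigma_0=(Mpn_0)^{-1/2},\qquad
\sigma_{\tr}=(MpN_{\tr})^{-1/2},\qquad
r_0=7\sigma_0\sqrt{\log M}.
\]
The pooled win rates are $\bar x_i=N_{\tr}^{-1}\sum_{s\in\{0\}\cup\cS}n_sx_{s,i}$. The pooled estimator $\hat{\bm u}$ is the output of Algorithm \ref{alg:inv} for these rates, with $\zeta=\sigma_{\tr}$. The corrected estimator $\hat{\bm\alpha}_{\cS}$ is obtained in the same way after projecting each $\bar x_i$ onto $[x_{0,i}-r_0,x_{0,i}+r_0]$. This projection takes the place of the ridge correction and needs no knowledge of the discrepancies.

\subsection{Unknown set of informative secondary attributes}
Now let $\cS$ be unknown, suppose that $n_1=\cdots=n_S=n\ge n_0$, and put $\sigma=(Mpn)^{-1/2}$. Algorithm \ref{alg:filter} passes once through a block while maintaining a set of active attributes. Where the active attributes agree, it returns their common value. Where they disagree, it consults a reference value and removes the attributes that are far from it. The reference will be either the primary win rate or the median of all $S$ secondary win rates.

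\begin{algorithm}[H]
\caption{Randomised filter}\label{alg:filter}
\textbf{Input:} One block of win rates, reference values $(a_i)$, an integer $k\in[S]$ and a radius $r>0$\\
\textbf{Output:} Estimates $\hat\mu_i(r)$ for the block
\begin{algorithmic}[1]
\STATE Set $\mathcal A=[S]$ and $\lambda=r^2/(160\sigma^2)$.
\FOR{each index $i$ of the block, in a fixed order}
\STATE Compute $D_i=\min_{z\in\mathbb R}|\{s\in\mathcal A:|x_{s,i}-z|>r\}|$ and a minimiser $z_i$.
\STATE Using fresh randomness, draw $I_i\in\{0,1\}$ with success probability $\min\{1,e^{\lambda(D_i-k/2)}\}$.
\STATE If $I_i=0$, set $\hat\mu_i(r)=z_i$.
\STATE \textbf{Consultation:} If $I_i=1$, set $\hat\mu_i(r)=a_i$ and remove from $\mathcal A$ every $s$ with $|x_{s,i}-a_i|>r$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent A typical consultation removes at least $k/4$ attributes. The reference is therefore used about $S/k$ times rather than $M$ times. Querying only under disagreement is an idea from selective sampling (Cohn et al., 1994). The difficulty here is that consultations could occur precisely where the informative attributes happen to be noisy. The randomisation in line 4 limits this selection bias, in the manner of differentially private methods for adaptive data analysis (Dwork et al., 2015).

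Fix a failure probability $\eta\in[M^{-5},1/20]$. For $k\in[S]$, let $g=2k-S$ be the margin by which $k$ attributes outnumber the rest, and define
\begin{equation}
\Ppr(k)=\sigma_0\sqrt{\log\frac{S}{k\eta}},\qquad
\Pmaj(k)=
\begin{cases}
\sigma\sqrt{\log\dfrac{k^2}{Sg}+\dfrac{\log(1/\eta)}{g}},&g\ge1,\\[2mm]
\infty,&g\le0.
\end{cases}
\label{eq:psi}
\end{equation}
The first logarithm in $\Pmaj$ is non-negative because $k^2=Sg+(S-k)^2$. Put
\[
\Psi(k)=\min\{\Ppr(k),\Pmaj(k)\},\qquad
R(k)=\sigma\sqrt{\frac{\log M}{k}}+\Psi(k)+\sigma^2.
\]
Algorithm \ref{alg:adapt} tries a decreasing sequence of radii and chooses among them by intersecting confidence intervals (Lepski, 1990; Goldenshluger \& Nemirovski, 1997). It involves a sufficiently large universal constant $C_*$.

\begin{algorithm}[H]
\caption{Adaptive transfer algorithm}\label{alg:adapt}
\textbf{Input:} The win rates of all attributes, $p$ and $\eta$\\
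\textbf{Output:} $\hat{\bm\alpha}$
\begin{algorithmic}[1]
\STATE Set $\hat\mu_i(r_0)=x_{0,i}$, and let $\operatorname{med}_i$ be a median of $x_{1,i},\ldots,x_{S,i}$.
\FOR{$r=r_0/2,r_0/4,\ldots$, as long as $r\ge C_*\min_kR(k)$}
\STATE Let $k$ be the smallest element of $[S]$ with $C_*R(k)\le r$.
\STATE If $r\le C_*\sigma/40$, set $\hat\mu_i(r)=\operatorname{med}_i$ for all $i$.
\STATE Otherwise run Algorithm \ref{alg:filter} separately on each block, with $a_i=x_{0,i}$ if $\Ppr(k)\le\Pmaj(k)$ and $a_i=\operatorname{med}_i$ if not.
\ENDFOR
\STATE For each $i$, intersect the intervals $[\hat\mu_i(r)-2r,\hat\mu_i(r)+2r]$ in decreasing order of $r$, starting at $r_0$. Let $\hat\mu_i$ be the midpoint of the last non-empty intersection.
\STATE Obtain $\hat{\bm\alpha}$ from Algorithm \ref{alg:inv} with input $\hat{\bm\mu}$ and $\zeta=\sigma/\sqrt S$.
\end{algorithmic}
\end{algorithm}

\section{Statistical properties}\label{sec:theory}
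The first assumption is the sampling model of Hermes et al.\ (2024). The other two are used only when the informative set is unknown.

\begin{assumption}\label{ass:model}
The graph $\cG$ is an Erd\H{o}s--R\'enyi graph with edge probability $p$. Given $\cG$, the outcomes of the attributes in $\{0\}\cup\cS$ are independent. They follow Bradley--Terry models with centred log-worths $\bm\alpha^*$ for the primary attribute and $\bm u^{(s)*}$ for $s\in\cS$. We write $\bm\delta^{(s)*}=\bm\alpha^*-\bm u^{(s)*}$.
\end{assumption}

\begin{assumption}\label{ass:others}
We have $n_1=\cdots=n_S=n\ge n_0$. Given $\cG$, the outcomes of the attributes in $[S]\setminus\cS$ are jointly independent of those in Assumption \ref{ass:model}. Their distribution is otherwise arbitrary.
\end{assumption}

\begin{assumption}\label{ass:graph}
At least one of the following holds.
\begin{enumerate}
\item[(a)] The outcomes of the attributes in $[S]\setminus\cS$ are generated for all pairs, independently of $\cG$, and are observed on the edges of $\cG$.
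\item[(b)] $Mp\ge M^\gamma$ for a fixed $\gamma>0$. In this case constants other than $C_*$ may depend on $\gamma$.
\end{enumerate}
\end{assumption}

\noindent Part (a) holds whenever the remaining attributes follow Bradley--Terry models, whatever their log-worths. Part (b) also allows outcomes chosen by an adversary who has seen the graph. The remaining attributes need not be far from the primary attribute, so $\cS$ need not be recoverable.

Let $\bar\pi_{jl}$ be the probability that $j$ beats $l$, averaged over the $N_{\tr}$ pooled repetitions. The compatibility condition behind \eqref{eq:old} requires $\bar\pi_{jl}=\psi(u^*_j-u^*_l)$ for all pairs. To see how restrictive this is, take $\bm\alpha^*=\bm0$ and one secondary attribute with $n_1=n_0$ and log-worths $(x,0,-x,0,\ldots,0)$. With $t=\tanh(x/2)$,
\[
2\bar\pi_{12}-1=2\bar\pi_{23}-1=t/2,\qquad 2\bar\pi_{13}-1=t/(1+t^2).
\]
A Bradley--Terry model would force $2\bar\pi_{13}-1=t/(1+t^2/4)$, so compatibility fails for every $x\ne0$. We do not assume it, and instead measure the misfit of a vector $\bm u$ by
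\[
\Delta(\bm u)=\max_{j\ne l}|\bar\pi_{jl}-\psi(u_j-u_l)|.
\]

\subsection{Rate of convergence}

\begin{theorem}[Known informative set]\label{thm:known}
Suppose Assumption \ref{ass:model} holds, with arbitrary sample sizes.
\begin{enumerate}
\item[(i)] Let $\bm u$ be any fixed centred vector and put $\rho=\Delta(\bm u)+\sigma_{\tr}\sqrt{\log M}$. If $Mp\ge C\kappa(\bm u)\log M$ and $K(\bm u)\rho\le c$, then, with probability at least $1-M^{-5}$,
\[
\|\hat{\bm u}-\bm\alpha^*\|_\infty\le\|\bm u-\bm\alpha^*\|_\infty+CK(\bm u)\rho.
\]
\item[(ii)] Put
\[
\rho=\min\Big\{\sigma_0\sqrt{\log M},\ \sum_{s\in\cS}\frac{n_s}{N_{\tr}}\|\bm\delta^{(s)*}\|_\infty+\sigma_{\tr}\sqrt{\log M}\Big\}.
\]
If $Mp\ge C\kappa(\bm\alpha^*)\log M$ and $K(\bm\alpha^*)\rho\le c$, then $\|\hat{\bm\alpha}_{\cS}-\bm\alpha^*\|_\infty\le CK(\bm\alpha^*)\rho$ with probability at least $1-M^{-5}$.
\end{enumerate}
\end{theorem}

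\noindent Under compatibility, $\Delta(\bm u^*)=0$, and part (i) gives \eqref{eq:old} for our estimator with $\kappa\log(e\kappa)$ in place of $\kappa^2$. Its conditions follow from the condition $Mp\ge C\kappa^4\log M$ of Hermes et al.\ (2024), and their polynomial upper bound on $N_{\tr}$ is not needed. For bounded dynamic range, part (ii) also shows that the error never exceeds the primary-only order.

Our main result dispenses with the oracle. Its rate is
\begin{equation}
r_\eta(k,d)=\min\left\{\sigma_0\sqrt{\log M},\ \ d+\sigma\sqrt{\frac{\log M}{k}}+\Psi(k)\right\}.
\label{eq:rate}
\end{equation}

\begin{theorem}[Adaptive transfer $\ell_\infty$ error bound]\label{thm:main}
Suppose Assumptions \ref{ass:model}--\ref{ass:graph} hold and $\eta\in[M^{-5},1/20]$. Let $k=|\cS|\ge1$ and $d=\max_{s\in\cS}\|\bm\delta^{(s)*}\|_\infty$. If $Mp\ge C\kappa(\bm\alpha^*)\log M$ and $K(\bm\alpha^*)\{r_\eta(k,d)+\sigma^2\}\le c$, then the output of Algorithm \ref{alg:adapt} satisfies
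\begin{equation}
\boxed{\ \|\hat{\bm\alpha}-\bm\alpha^*\|_\infty\le CK(\bm\alpha^*)\big\{r_\eta(k,d)+\sigma^2\big\}\ }
\label{eq:main}
\end{equation}
with probability at least $1-\eta$. The term $\sigma^2$ can be omitted if $k\le S/2$ or $S\le Mpn\log M$.
\end{theorem}

\noindent The algorithm uses none of $\cS$, $k$, $d$ and $\kappa(\bm\alpha^*)$. The theorem may therefore be applied to whichever set $\cS$ gives the smallest bound. Both numerical conditions hold when $Mp\ge CK(\bm\alpha^*)^2\log M$. Since $\sigma/\sqrt k\asymp\sigma_{\tr}$, the rate \eqref{eq:rate} differs from the oracle rate only through $\Psi(k)$.

\subsection{Minimax lower bounds}
Let $\cP(k,h)$ be the class of distributions satisfying Assumptions \ref{ass:model} and \ref{ass:others} with $\kappa(\bm\alpha^*)\le e$, for some set $\cS$ of size $k$ on which $\|\bm\delta^{(s)*}\|_2^2\le h$. This is the notion of an informative attribute used by Hermes et al.\ (2024), and it implies $d\le\sqrt h$. Let $\cP_{\mathrm{BT}}(k,h)$ be the subclass in which all attributes follow independent Bradley--Terry models. The minimax error over a class $\cP$ is
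\[
\mathfrak R_\eta(\cP)=\inf\Big\{t:\ \sup_{\PP\in\cP}\PP\big(\|\tilde{\bm\alpha}-\bm\alpha^*\|_\infty>t\big)\le\eta\text{ for some estimator }\tilde{\bm\alpha}\Big\},
\]
where estimators may be randomised and may depend on the class.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $Mp\ge C\log M$, $\eta\in[M^{-5},1/20]$, $k\in[S]$ and $h\ge0$.
\begin{enumerate}
\item[(i)] $\mathfrak R_\eta(\cP(k,h))\gtrsim r_\eta(k,\sqrt h)$.
\item[(ii)] If $k\le S/2$, the same bound holds for $\cP_{\mathrm{BT}}(k,h)$. If $k>S/2$ and $S\le Mpn\log M$, it holds for $\cP_{\mathrm{BT}}(k,h)$ after division by $\log(eS)$.
\item[(iii)] If $\cS$ is fixed and known and the sample sizes are arbitrary, the minimax error is at least
\[
c\min\big\{\sigma_0\sqrt{\log M},\ \sqrt h+\sigma_{\tr}\sqrt{\log M}\big\}.
\]
\end{enumerate}
\end{theorem}

\noindent Part (iii) matches Theorem \ref{thm:known}(ii). Parts (i) and (ii) combine directly with Theorem \ref{thm:main} as follows.

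\begin{corollary}[Minimax rate for an unknown informative set]\label{cor:rate}
Under the conditions of Theorem \ref{thm:lower}, the following statements hold, and Algorithm \ref{alg:adapt} attains each upper bound.
\begin{enumerate}
\item[(i)] If $Mp\ge M^\gamma$ and $S\le Mpn\log M$, then $\mathfrak R_\eta(\cP(k,h))\asymp r_\eta(k,\sqrt h)$ for every $k$, with constants depending on $\gamma$.
\item[(ii)] If $k\le S/2$, then $\mathfrak R_\eta(\cP_{\mathrm{BT}}(k,h))\asymp r_\eta(k,\sqrt h)$. If $k>S/2$ and $S\le Mpn\log M$, the two sides agree up to a factor $C\log(eS)$.
\end{enumerate}
\end{corollary}

\noindent Two choices of $\eta$ illustrate the rate. At the level $\eta=M^{-5}$ used in \eqref{eq:old},
\[
r_\eta(k,d)\asymp
\begin{cases}
\sigma_0\sqrt{\log M},&k\le S/2,\\[1mm]
\min\left\{\sigma_0\sqrt{\log M},\ d+\sigma\sqrt{\dfrac{\log M}{g}+\log\Big(1+\dfrac{(S-k)^2}{Sg}\Big)}\right\},&k>S/2.
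\end{cases}
\]
Without a strict informative majority, no method of selecting attributes can then improve on the primary-only order in the worst case. With a majority, the margin $g$ takes the place of $k$. The full oracle order is retained, for example, when $k\ge2S/3$ and $S-k\le\sqrt{S\log M}$. For fixed $\eta$, by contrast, a minority can be useful. For $k\le S/2$,
\[
r_\eta(k,d)\asymp\min\left\{\sqrt{\frac{\log M}{Mpn_0}},\ d+\sqrt{\frac{\log M}{MpN_{\tr}}}+\sqrt{\frac{\log(S/k)}{Mpn_0}}\right\}.
\]

The two terms of $\Pmaj$ have counterparts in robust estimation of a Gaussian mean without a trusted sample. There the contamination bias diverges logarithmically near a tie, and the margin acts as an effective sample size (Kotekal \& Gao, 2024; Peng \& Neykov, 2026). In \eqref{eq:rate}, the margin divides only $\log(1/\eta)$. The dimension term $\log M$ is divided by $k$ even when the margin is one.

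\section{Conclusion}\label{sec:conclusion}
Entrywise transfer for Bradley--Terry models needs neither pooled compatibility nor knowledge of the informative set. The cost of not knowing that set is the term $\Psi(k)$, which is of the right order in the settings of Corollary \ref{cor:rate}.

Several cases remain open. If all attributes follow Bradley--Terry models and the informative ones form a majority, our bounds can differ by a factor $\log(eS)$. The Gaussian results of Kotekal and Gao (2024) suggest that a logarithmic improvement is possible there. For an unknown informative set, we have not determined the rate for unequal secondary sample sizes, for $n<n_0$, or for graph-dependent adversaries on graphs of subpolynomial degree. We do not claim that the term $\sigma^2$ or the dependence on the dynamic range is optimal. Finally, the constants are not optimised, and we have not examined the numerical performance of the procedures.

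\appendix
\section*{Supplementary material}
\section{Proofs}
We first show that Algorithm \ref{alg:inv} turns an entrywise bound for win rates into one for log-worths. We then analyse the estimated win rates, and finally prove the lower bounds. Throughout, $M\ge Mp\ge C\log M$, so $M$ may be assumed to exceed any fixed constant. For disjoint $A,B\subseteq[M]$, let $\cut(A,B)$ be the number of cross edges joining $A$ to $B$.

\begin{lemma}\label{lem:graph}
With probability at least $1-M^{-9}$, the following hold:
\begin{enumerate}
\item[(G1)] $Mp/10\le|\cN_i|\le Mp$ for every index $i$;
\item[(G2)] $\cut(A,A^c)\ge Mp|A|/10$ whenever $|A|\le M/2$;
\item[(G3)] $\cut(A,B)\le6p|A||B|+30(|A|+|B|)\log M$ for all disjoint $A,B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each $|\cN_i|$ is binomial with between $M/5$ and $3M/5$ trials, so (G1) follows from Chernoff's inequality and a union bound.

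The Laplacian of the complete bipartite graph on $\mathcal V_1\cup\mathcal V_2$ has second smallest eigenvalue $\lfloor M/2\rfloor$. If $|A|\le M/2$, there are therefore at least $\lfloor M/2\rfloor|A||A^c|/M\ge M|A|/5$ possible cross edges between $A$ and $A^c$. Thus (G2) fails for $A$ with probability at most $\exp(-Mp|A|/40)$. We sum this over the at most $M^m$ sets of each size $m\ge1$.

A binomial variable $X$ satisfies $\PP(X\ge t)\le2^{-t}$ for $t\ge6\EE X$. There are at most $(2M)^m$ pairs with $|A|+|B|=m$, so (G3) fails with probability at most $\sum_{m\ge2}(2M)^m2^{-30m\log M}$. For large $C$, the three failure probabilities sum to at most $M^{-9}$.
\end{proof}

\noindent Call this event $E_0$. On $E_0$, Hoeffding's inequality gives
\begin{equation}
\PP\big(|x_{s,i}-\EE[x_{s,i}\mid\cG]|>t\mid\cG\big)\le2\exp(-Mpn_st^2/5),\qquad s\in\{0\}\cup\cS.
\label{eq:hoeffding}
\end{equation}
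The same bound holds for $\bar x_i$ with $N_{\tr}$ in place of $n_s$. From $e^{-|x|}/4\le\psi'(x)\le1/4$ we also obtain
\begin{gather}
|\psi(\theta_j-\theta_l)-\psi(\theta'_j-\theta'_l)|\le\tfrac12\|\bm\theta-\bm\theta'\|_\infty,\label{eq:lip}\\
|\psi(x\pm t)-\psi(x)|\ge\frac{t}{4e\kappa}\qquad\text{for }|x|\le\log\kappa,\ 0\le t\le1.\label{eq:curv}
\end{gather}

\subsection{From win rates to log-worths}
The next lemma uses the expansion of level sets of the error, a technique applied to the maximum likelihood estimator by Han et al.\ (2023). We retain the decay of the sizes of the level sets, because this is what the refinement step needs on sparse graphs.

\begin{lemma}[Pilot error]\label{lem:pilot}
Suppose (G2) and (G3) hold, and (G1) holds for the indices $(j,1)$. Let $\kappa=\kappa(\bm u)$, and suppose that
\[
\max_j|F_{(j,1)}(\tilde{\bm\theta})-F_{(j,1)}(\bm u)|\le3\rho,\qquad 0<\tau:=240e\kappa\rho\le1.
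\]
Let $\bar v$ be a median of the entries of $\tilde{\bm\theta}-\bm u$, and put $v_j=\tilde\theta_j-u_j-\bar v$. Then
\begin{equation}
|\{j:|v_j|>x\}|\le2Me^{-x/(21\tau)}\qquad\text{for all }x\ge0.
\label{eq:tail}
\end{equation}
If $Mp\ge M^\gamma$, then also $\|\bm v\|_\infty\le C_\gamma\tau$, where $C_\gamma$ depends only on $\gamma$.
\end{lemma}
\begin{proof}
For integers $t\ge0$, let $A_t=\{j:v_j>t\tau\}$. Then $|A_t|\le M/2$. Since $\psi(x)+\psi(-x)=1$, edges inside $A_t$ cancel in the first sum below, and
\[
3\rho Mp|A_t|\ge\sum_{j\in A_t}|\cN_{(j,1)}|\{F_{(j,1)}(\tilde{\bm\theta})-F_{(j,1)}(\bm u)\}
=\sum_{j\in A_t}\ \sum_{l\in\cN_{(j,1)}\setminus A_t}\{\psi(u_j-u_l+v_j-v_l)-\psi(u_j-u_l)\}.
\]
Let $t\ge1$. Every term on the right is non-negative. By \eqref{eq:curv}, a term with $l\notin A_{t-1}$ is at least $\tau/(4e\kappa)=60\rho$. Hence $\cut(A_t,A_{t-1}^c)\le Mp|A_t|/20$, and (G2) gives
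\begin{equation}
\cut(A_t,A_{t-1}\setminus A_t)\ge Mp|A_t|/20.
\label{eq:layer}
\end{equation}
Each object has at most $Mp$ cross edges, so $|A_{t-1}|\ge(21/20)|A_t|$. Thus $|A_t|\le(20/21)^tM/2$. The same argument applies to $-\bm v$, and \eqref{eq:tail} follows.

For $t\ge100$ we have $|A_{t-1}|\le M/240$. Then \eqref{eq:layer} and (G3) give
\[
|A_t|\le\frac{1200\log M}{Mp}|A_{t-1}|.
\]
If $Mp\ge M^\gamma$ and $M$ exceeds a threshold depending on $\gamma$, the factor is at most $M^{-\gamma/2}$. In that case $A_t$ is empty for $t\ge100+2/\gamma$. For $M$ below the threshold, $A_t$ is empty for $t\ge21\log M$. The same holds for $-\bm v$.
\end{proof}

\begin{lemma}[Inversion]\label{lem:inv}
Let $\bm u$ be a fixed centred vector and let $\rho\ge\zeta$ be deterministic, with $Mp\ge C\kappa(\bm u)\log M$ and $K(\bm u)\rho\le c$. Suppose that either the inner edges are independent of the pair formed by the cross edges and $(\hat\mu_{(j,1)})_j$, or $Mp\ge M^\gamma$. In the second case the constants may depend on $\gamma$. Then the output of Algorithm \ref{alg:inv} satisfies
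\[
\PP\Big(\max_i|\hat\mu_i-F_i(\bm u)|\le\rho\ \text{ and }\ \|\hat{\bm\theta}-\bm u\|_\infty>CK(\bm u)\rho\Big)\le2M^{-9}.
\]
\end{lemma}
\begin{proof}
Consider the event that the graph conditions of Lemma \ref{lem:pilot} hold and $\max_j|\hat\mu_{(j,1)}-F_{(j,1)}(\bm u)|\le\rho$. It is determined by the cross edges and $(\hat\mu_{(j,1)})_j$. On this event the pilot has misfit at most $\rho+\zeta\le2\rho$, so Lemma \ref{lem:pilot} applies. With its notation, set
\[
b=C_1\tau\log(e\kappa),\qquad w_l=\max\{|v_l|-b,0\},
\]
where $C_1=3000$ in the first case and $C_1=\max\{3000,C_\gamma\}$ in the second. For small $c$ we have $b\le1$. We claim that, outside an event of probability $M^{-9}$,
\begin{equation}
\sum_{l\in\cN_{(j,2)}}w_l\le84\tau Mp/\kappa\qquad\text{for all }j.
\label{eq:excess}
\end{equation}
In the second case all $w_l$ vanish. In the first case, \eqref{eq:tail} gives
\[
\sum_l\big(e^{w_l/(42\tau)}-1\big)=\int_0^\infty\frac{e^{x/(42\tau)}}{42\tau}\,|\{l:|v_l|>b+x\}|\,dx\le2Me^{-b/(21\tau)}\le\frac M\kappa.
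\]
Condition on the cross edges and $(\hat\mu_{(j,1)})_j$. The $w_l$ are then fixed, while the inner edges are still present independently with probability $p$. The conditional mean of $\exp\{\sum_{l\in\cN_{(j,2)}}w_l/(42\tau)\}$ is therefore at most $e^{Mp/\kappa}$. By Markov's inequality, \eqref{eq:excess} fails for a given $j$ with probability at most $e^{-Mp/\kappa}\le M^{-10}$. This proves the claim.

Now suppose that $E_0$, \eqref{eq:excess} and $\max_i|\hat\mu_i-F_i(\bm u)|\le\rho$ all hold. Let $H_j(x)$ be the left side of the equation in the refinement step. It is continuous and strictly increasing. Using $v_l\le b+w_l$, then \eqref{eq:curv}, $\psi'\le1/4$ and (G1),
\[
H_j(u_j+\bar v+2b)\ge\frac1{|\cN_{(j,2)}|}\sum_{l\in\cN_{(j,2)}}\psi(u_j-u_l+b-w_l)
\ge F_{(j,2)}(\bm u)+\frac b{4e\kappa}-\frac{210\tau}\kappa>F_{(j,2)}(\bm u)+\rho.
\]
Symmetrically, $H_j(u_j+\bar v-2b)<F_{(j,2)}(\bm u)-\rho$. Thus $\check\theta_j$ exists and $|\check\theta_j-u_j-\bar v|\le2b$ for every $j$. Since $\bm u$ is centred, $\|\hat{\bm\theta}-\bm u\|_\infty\le4b\le CK(\bm u)\rho$.
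\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:known}]
By Lemma \ref{lem:graph} and \eqref{eq:hoeffding}, with probability at least $1-M^{-8}$ we have, for all $i$,
\[
|x_{0,i}-F_i(\bm\alpha^*)|\le r_0,\qquad|\bar x_i-\EE[\bar x_i\mid\cG]|\le7\sigma_{\tr}\sqrt{\log M}.
\]
Also $|\EE[\bar x_i\mid\cG]-F_i(\bm u)|\le\Delta(\bm u)$. The cross edges and the outcomes on them are independent of the inner edges. Part (i) follows from Lemma \ref{lem:inv}, applied with $7\rho$.

For part (ii), the interval onto which $\bar x_i$ is projected contains $F_i(\bm\alpha^*)$. The projected value is therefore within $\min\{2r_0,|\bar x_i-F_i(\bm\alpha^*)|\}$ of $F_i(\bm\alpha^*)$. By \eqref{eq:lip}, $\Delta(\bm\alpha^*)\le\sum_{s\in\cS}(n_s/N_{\tr})\|\bm\delta^{(s)*}\|_\infty$, so this distance is at most $14\rho$. We apply Lemma \ref{lem:inv} with $\bm u=\bm\alpha^*$.
\end{proof}

\subsection{Adaptive estimation of the win rates}
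Fix one block, a graph in $E_0$, a radius $r\ge2d$, and a non-empty subset $\cT\subseteq\cS$. Until the proof of Theorem \ref{thm:main}, $k$ denotes $|\cT|$. We condition on the graph and on the outcomes of all attributes outside $\{0\}\cup\cT$. The variables $x_{s,i}$ with $s\in\{0\}\cup\cT$ and $i$ in the block remain independent, and their conditional distributions given $\cG$ are unchanged.

Write $\mu_i=F_i(\bm\alpha^*)$. By \eqref{eq:lip}, $|\EE x_{s,i}-\mu_i|\le r/4$ for $s\in\cT$. We say that $s\in\cT$ \emph{deviates} at $i$ if $|x_{s,i}-\mu_i|>r/2$, and let $O_i$ be the number of such $s$. By \eqref{eq:hoeffding},
\begin{equation}
\PP(s\text{ deviates at }i)\le2e^{-r^2/(80\sigma^2)}=2e^{-2\lambda}.
\label{eq:deviate}
\end{equation}

\begin{lemma}[Consultations]\label{lem:filter}
Run Algorithm \ref{alg:filter} with parameters $k$ and $r$ and with either choice of reference.
\begin{enumerate}
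\item[(i)] $\EE\sum_iI_i\le4S/k+Me^{-\lambda k/4}$ and $\PP(\sum_iI_i>4S/k)\le Me^{-\lambda k/4}$.
\item[(ii)] For every integer $m\in[k]$,
\[
\EE\sum_iI_i\binom{O_i}m\le\binom km(2e^{-\lambda})^m\,\EE\sum_iI_i.
\]
\item[(iii)] All outputs satisfy $|\hat\mu_i(r)-\mu_i|\le3r/2$ provided that
\begin{equation}
\max_iO_i\le k/4,\qquad\sum_iI_iO_i\le k/4,\qquad|a_i-\mu_i|\le r/2\text{ whenever }I_i=1.
\label{eq:good}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A consultation at $i$ removes at least $D_i$ attributes. Hence at most $4S/k$ consultations have $D_i\ge k/4$. The expected number with $D_i<k/4$ is at most $Me^{-\lambda k/4}$.

(ii) Condition on the win rates and random draws at the indices preceding $i$. These determine the active set and are independent of the win rates at $i$. Fix $T\subseteq\cT$ of size $m$. Let $D_i'$ be computed like $D_i$, after replacing $(x_{s,i})_{s\in T}$ by an independent copy. Then $|D_i-D_i'|\le m$. Moreover, $D_i'$ has the same distribution as $D_i$ and is independent of $(x_{s,i})_{s\in T}$. The function $f(D)=\min\{1,e^{\lambda(D-k/2)}\}$ satisfies $f(D_i)\le e^{\lambda m}f(D_i')$. With $B_T$ the event that all $s\in T$ deviate at $i$, \eqref{eq:deviate} gives
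\[
\EE[I_i\mathbf 1_{B_T}]=\EE[f(D_i)\mathbf 1_{B_T}]\le e^{\lambda m}\,\EE f(D_i')\,\PP(B_T)\le(2e^{-\lambda})^m\,\EE I_i.
\]
We sum over $T$, remove the conditioning, and sum over $i$.

(iii) At a consultation the output is $a_i$, which is accurate by assumption. A member of $\cT$ removed there must deviate at $i$. Thus at least $3k/4$ members of $\cT$ stay active throughout. If $I_i=0$, then $D_i<k/2$, so more than $k/4$ members of $\cT$ have win rates within $r$ of $z_i$. One of them does not deviate, and hence $|z_i-\mu_i|\le3r/2$.
\end{proof}

\noindent The smallest radii require a bound on the distribution function of a win rate near its mean.

\begin{lemma}\label{lem:be}
Let $Y$ be a sum of $m$ independent Bernoulli variables and let $t\ge7$. Then both $\PP(Y\le\EE Y+t)$ and $\PP(Y\ge\EE Y-t)$ are at least $1/2+\min\{1/4,t/(5\sqrt m)\}$.
\end{lemma}
\begin{proof}
Let $V=\operatorname{Var}Y\le m/4$. If $t\ge2\sqrt V$, Chebyshev's inequality suffices. Otherwise we use the Berry--Esseen inequality for independent summands, which holds with constant $0.8$. The third absolute central moments sum to at most $V$. The normal distribution function satisfies $\Phi(x)\ge1/2+0.23x$ on $[0,2]$ by concavity. Both probabilities are therefore at least
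\[
\frac12+\frac{0.23t-0.8}{\sqrt V}\ge\frac12+\frac t{10\sqrt V}\ge\frac12+\frac t{5\sqrt m}.\qedhere
\]
\end{proof}

\begin{lemma}[One radius]\label{lem:radius}
Let $r<r_0$ be a radius in Algorithm \ref{alg:adapt} with $r\ge\max\{2d,C_*R(|\cS|)\}$. There is $r_*\in\{C_*\sigma/\sqrt S,\sigma,\sigma_0\}$ with $r_*\le r$ such that, for each block and each graph in $E_0$,
\[
\PP\Big(\max_i|\hat\mu_i(r)-\mu_i|>2r\ \Big|\ \cG\Big)\le\frac\eta{100}\Big(\frac{r_*}r\Big)^2.
\]
\end{lemma}
\begin{proof}
The integer $k$ chosen at this radius satisfies $k\le|\cS|$ and $r\ge C_*R(k)$. Take $\cT\subseteq\cS$ of size $k$ and condition as above.

\emph{Case 1: $r\le C_*\sigma/40$.} Put $z=r/(C_*\sigma)\le1/40$. Since $\Ppr(k)\ge\sigma$, we must have $\Pmaj(k)\le\sigma z$. Hence $k>S/2$, and $x=(S-k)/k$ satisfies
\[
x^2\le-\log(1-x^2)=\log\frac{k^2}{Sg}\le z^2.
\]
In particular, $S/2=k(1+x)/2\le k(1/2+z)$.

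Apply Lemma \ref{lem:be} with $m=n|\cN_i|\ge1/(10\sigma^2)$ and $t=mr/2$. Since $r\ge C_*\sigma^2$, we have $t\ge C_*/20\ge7$. Also $t/(5\sqrt m)\ge C_*z/32\ge10z$. Each $s\in\cT$ therefore satisfies $x_{s,i}\le\mu_i+r$ with probability at least $1/2+10z$. If $\operatorname{med}_i>\mu_i+r$, at most $S/2$ of them do so. By Hoeffding's inequality this has probability at most $e^{-162kz^2}$, and the lower tail is treated identically. Now $kz^2\ge\log M$ and $2k\ge S$, so the total failure probability is at most
\[
2Me^{-162kz^2}\le2M^{-159}e^{-Sz^2}\le\frac\eta{100Sz^2}.
\]
This is the claim with $r_*=C_*\sigma/\sqrt S$.

In the remaining cases $r>C_*\sigma/40$. By the choice of $C_*$, both $\lambda$ and $\lambda k/\log M$ then exceed any prescribed constant. Lemma \ref{lem:filter}(i) gives $\EE\sum_iI_i\le5S/k$. A union bound over subsets of $\cT$ and \eqref{eq:deviate} give
\begin{equation}
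\PP\big(\max_iO_i>k/4\big)\le M2^k(2e^{-2\lambda})^{k/4}\le Me^{-\lambda k/4}\le\eta e^{-\lambda/8}.
\label{eq:first}
\end{equation}
It remains to check the other two conditions in \eqref{eq:good}.

\emph{Case 2: the reference is the primary win rate.} Put $y=r^2/\sigma_0^2$. Then $y\ge C_*^2\log\{S/(k\eta)\}$ and $\lambda\ge y/160$. The variable $I_i$ is independent of $x_{0,i}$, so \eqref{eq:hoeffding} gives
\[
\PP\big(I_i=1\text{ and }|a_i-\mu_i|>r/2\text{ for some }i\big)\le2e^{-y/20}\,\EE\sum_iI_i\le\frac{10S}ke^{-y/20}.
\]
Lemma \ref{lem:filter}(ii) with $m=1$ and Markov's inequality give $\PP(\sum_iI_iO_i>k/4)\le40(S/k)e^{-\lambda}$. For large $C_*$ we have $(S/k)e^{-y/320}\le\eta$. Together with \eqref{eq:first}, the failure probability is at most $51\eta e^{-y/1280}\le\eta/(100y)$. This is the claim with $r_*=\sigma_0$.

\emph{Case 3: the reference is the median.} Here $1\le g\le k$ and $r\ge C_*\Pmaj(k)$. Since $k/g\le2k^2/(Sg)$ and $\lambda$ exceeds a large constant,
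\[
\lambda\ge2\log(64ek/g),\qquad\lambda g\ge128\log(1/\eta).
\]
Apply Lemma \ref{lem:filter}(ii) with $m=\lceil g/32\rceil$. Using $\binom km\le(ek/m)^m$ and $5S/k\le10$,
\[
\PP\big(I_i=1\text{ and }O_i\ge g/32\text{ for some }i\big)\le10\Big(\frac{64ek}ge^{-\lambda}\Big)^m\le10e^{-\lambda g/64}\le10\eta e^{-\lambda/128}.
\]
By Lemma \ref{lem:filter}(i), there are at most eight consultations, except with probability $\eta e^{-\lambda/8}$. Outside these two events, $\sum_iI_iO_i\le g/4\le k/4$. Furthermore, at each consultation more than $k-g/2=S/2$ secondary win rates lie within $r/2$ of $\mu_i$, and so does their median. Together with \eqref{eq:first}, the failure probability is at most $12\eta e^{-\lambda/128}\le\eta/(16000\lambda)$. This is the claim with $r_*=\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let again $k=|\cS|$, and put $\bar r=\max\{2d,C_*R(k)\}$. Call a radius valid if it equals $r_0$ or is at least $\bar r$. For each of the three values of $r_*$, the sum of $(r_*/r)^2$ over the radii $r\ge r_*$ is at most $4/3$. We sum the bound of Lemma \ref{lem:radius} over the valid radii and the three blocks, and use \eqref{eq:hoeffding} at $r_0$. With probability at least $1-3\eta/25-M^{-8}$, every interval with a valid radius then contains the corresponding $\mu_i$.

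On this event, the last non-empty intersection is contained in the interval with the smallest valid radius. That radius is at most $\min\{r_0,2\bar r\}$. Hence
\[
\max_i|\hat\mu_i-F_i(\bm\alpha^*)|\le\rho:=4\min\{r_0,2\bar r\}\lesssim r_\eta(k,d)+\sigma^2,
\]
and $\rho\ge\sigma/\sqrt S$. The values $\hat\mu_{(j,1)}$ depend only on the cross edges, the outcomes on them, and the random draws of the algorithm. Under Assumption \ref{ass:graph}(a), these are jointly independent of the inner edges. Thus Lemma \ref{lem:inv} applies under either part of Assumption \ref{ass:graph}. It gives \eqref{eq:main}, because $3\eta/25+M^{-8}+2M^{-9}\le\eta$.

Finally, $\sigma^2\le\sigma\le\sigma_0$. If $k\le S/2$, then $\Psi(k)\ge\sigma_0$. If $S\le Mpn\log M$, then $\sigma^2\le\sigma\sqrt{\log M/k}$. In both cases $\sigma^2\le r_\eta(k,d)$.
\end{proof}

\subsection{Lower bounds}
Let $\bm\theta_j(a)=a(\bm e_j-\bm1_M/M)$, where $\bm e_j$ is the $j$th basis vector. For $0\le a\le1$, we have $\kappa(\bm\theta_j(a))\le e$ and $\|\bm\theta_j(a)\|_2\le a$. The vectors $\bm0,\bm\theta_1(a),\ldots,\bm\theta_M(a)$ are at least $a/2$ apart in $\ell_\infty$. Consider hypotheses with distinct primary vectors from this list, each of which is a mixture of members of a class. If every test errs with probability greater than $\eta$ under some hypothesis, the minimax error over that class is at least $a/4$. We then call $a$ \emph{unresolvable}.

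Two Bernoulli distributions whose log-odds differ by $a$ have Kullback--Leibler divergence at most $a^2/8$, because $\psi'\le1/4$. Changing the log-worths of attribute $s$ between $\bm0$ and $\bm\theta_j(a)$ therefore contributes divergence at most $n_s\deg(j)a^2/8$ given $\cG$, and at most $Mpn_sa^2/8$ unconditionally.

We use two standard facts (Tsybakov, 2009, Chapter 2). First, suppose that $N\ge3$ distributions each have divergence at most $(\log N)/8$ from a common distribution. By Fano's inequality, every test has error probability at least $1-1/8-\log2/\log3>1/20$ under one of them. Second, the Bretagnolle--Huber inequality states that $\mathrm{TV}\le(1-e^{-\mathrm{KL}})^{1/2}$, so the \emph{overlap} $1-\mathrm{TV}$ is at least $e^{-\mathrm{KL}}/2$. The larger error probability of a test between two distributions is at least half their overlap.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
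All values of $a$ declared unresolvable below satisfy $a\le\sigma_0\sqrt{\log M}\le1$. Steps 1--4 use only Bradley--Terry attributes, and attributes not mentioned there have log-worths $\bm0$.

\emph{Step 1: pooled sampling error.} Fix $\cS$. Under hypothesis $j\in[M]$, give the attributes in $\{0\}\cup\cS$ the vector $\bm\theta_j(a)$. By Fano's inequality, $a=\sigma_{\tr}\sqrt{\log M}$ is unresolvable. Under Assumption \ref{ass:others}, this is at least $\sigma\sqrt{\log M/(2k)}$.

\emph{Step 2: discrepancy.} Give only the primary attribute the vector $\bm\theta_j(a)$. By Fano's inequality, $a=\min\{\sqrt h,\sigma_0\sqrt{\log M}\}$ is unresolvable. Steps 1 and 2 prove part (iii).

\emph{Step 3: many candidate groups.} Suppose that $N=\min\{\lfloor S/k\rfloor,M\}\ge3$. Form $N$ disjoint groups of $k$ secondary attributes, and give group $j$ the vector $\bm\theta_j(a)$. Under hypothesis $j$, the primary vector is $\bm\theta_j(a)$. Only the primary distribution depends on the hypothesis, so $a=\sigma_0\sqrt{\log N}$ is unresolvable by Fano's inequality.

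\emph{Step 4: two candidate groups.} Give $\min\{k,S-k\}$ secondary attributes the vector $\bm0$, and equally many the vector $\bm\theta_1(a)$. The primary vector is one of these two. If $g\ge1$, the remaining $g$ attributes share the primary vector. Under both hypotheses, at least $k$ secondary vectors equal the primary one. Take
\[
a^2=\tfrac15\log(1/\eta)\min\{\sigma_0^2,\sigma^2/g\},
\]
omitting the second entry if $g\le0$. The divergence is at most $\log(1/\eta)/20$. The larger error probability is thus at least $\eta^{1/20}/4>\eta$, and $a$ is unresolvable.

If $k\le S/2$, Steps 3 and 4 give a lower bound of order $\min\{\sigma_0\sqrt{\log M},\Ppr(k)\}$. With Steps 1 and 2, this proves parts (i) and (ii) for such $k$. If $k=S$, Steps 1 and 2 suffice, since $\Pmaj(S)\le\sigma\sqrt{5\log M/S}$. From now on let $S/2<k<S$.

\emph{A reduction for Steps 5 and 6.} We test the primary vector $\bm0$ against $\bm\theta_1(a)$, where $a^2\le\sigma_0^2\log(1/\eta)/5$. The event $\deg(1)\le2Mp$ has probability at least $0.99$. Suppose that, for every such graph, the conditional distributions of the secondary data have overlap at least $1/4$. Those of the primary data have overlap at least $\eta^{1/20}/2$. The primary and secondary data will be conditionally independent, and the overlap of product measures is at least the product of the overlaps. Hence the larger error probability is at least $0.99\,\eta^{1/20}/16$. This exceeds $\eta$ for $\eta\le1/20$, so $a$ is unresolvable. We may therefore fix a graph with $\deg(1)\le2Mp$.

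\emph{Step 5: unrestricted non-informative attributes.} This step is a fixed-count version of the usual contamination argument (Chen et al., 2018). Take
\[
a^2=\min\Big\{\frac{\sigma_0^2}5\log\frac1\eta,\ \sigma^2\log\frac{k^2}{Sg}\Big\}.
\]
Let $P_0$ and $P_1$ be the distributions of one secondary data set under $\bm0$ and $\bm\theta_1(a)$. Their divergence is at most $\log\{k^2/(Sg)\}$, so their total variation distance is at most $(S-k)/k$. With $\omega=g/k$, we can therefore write $P_b=\omega U+(1-\omega)W_b$ for $b=0,1$, where $U$, $W_0$ and $W_1$ are probability distributions.

Under hypothesis $b$, choose $\cS$ uniformly among the sets of size $k$, independently of $\cG$. Draw its data sets independently from this mixture representation of $P_b$, and let $X$ be the number drawn from $U$. Independently draw $X'\sim\mathrm{Binomial}(k,\omega)$. If $X'\ge g$, choose $k-X'\le S-k$ attributes uniformly outside $\cS$ and draw their data from $W_{1-b}$. All other attributes outside $\cS$ are drawn from $U$. On graphs with $\deg(1)>2Mp$, the attributes outside $\cS$ may be defined arbitrarily. For each fixed $\cS$ this gives a member of $\cP(k,0)$.

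The variables $X$ and $X'$ are independent binomials with integer mean $g$, which is therefore a median (Jogdeo \& Samuels, 1968). The event $\{X\ge g,X'\ge g\}$ thus has probability at least $1/4$. On it, $k-X$ data sets come from $W_b$, $k-X'$ come from $W_{1-b}$, and the rest come from $U$, in uniformly random positions. Since $(X,X')$ is exchangeable, this part of the distribution is the same for $b=0$ and $b=1$. The overlap is at least $1/4$, and $a$ is unresolvable.

For $k>S/2$ we have $\Ppr(k)\le\sigma_0\sqrt{2\log(1/\eta)}$. Steps 4 and 5 therefore give a lower bound of order $\Psi(k)$. With Steps 1 and 2, this completes part (i).

\emph{Step 6: Bradley--Terry non-informative attributes.} We replace Step 5 by a moment-matching argument; the analogous Gaussian lower bound is due to Kotekal and Gao (2024). Put
\[
\epsilon=\frac{S-k}S,\qquad J=\lceil\log_2(100S)\rceil,\qquad\beta=\frac{\sigma\sqrt J}5,\qquad t=\frac{\epsilon\beta}{200J}.
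\]
Since $S\le(Mpn)^2$ and $Mpn$ is large, $\beta\le1/2$. Bernstein's inequality for a polynomial $q$ of degree at most $J$ gives $|q'(x)|\le J(\beta^2-x^2)^{-1/2}\sup_{[-\beta,\beta]}|q|$ for $|x|<\beta$. Hence $|q(t)-q(0)|\le(\epsilon/100)\sup_{[-\beta,\beta]}|q|$. By the Hahn--Banach and Riesz theorems, there are positive measures $\nu_+$ and $\nu_-$ on $[-\beta,\beta]$, of combined mass at most $\epsilon/100$, such that $q(t)-q(0)=\int q\,d(\nu_+-\nu_-)$ for all such $q$. Taking $q=1$ shows that they have the same mass $w\le\epsilon/200$. With $\delta_x$ denoting a point mass, the probability measures
\[
\Pi_0=\frac{\delta_0+\nu_+}{1+w},\qquad\Pi_1=\frac{\delta_t+\nu_-}{1+w}
\]
have equal moments up to order $J$. They do not depend on the graph.

Let $Q_x$ be the distribution of one secondary data set with log-worths $\bm\theta_1(\log\frac{1+x}{1-x})$. Its density with respect to $Q_0$ is $\prod_{l=1}^m(1+x\xi_l)$, where $m=n\deg(1)\le2/\sigma^2$ and the $\xi_l$ are independent uniform signs under $Q_0$. The products of distinct signs are orthonormal. By the Cauchy--Schwarz inequality,
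\[
\mathrm{TV}\Big(\int Q_x\,d\Pi_0,\int Q_x\,d\Pi_1\Big)^2\le\sum_{l>J}\binom ml\beta^{2l}\le\sum_{l>J}\Big(\frac{2eJ}{25l}\Big)^l\le4^{-J}\le(100S)^{-2}.
\]
Let $a=\log\frac{1+t}{1-t}$. Under hypothesis $b$, draw the $S$ secondary parameters independently from $\Pi_b$. The resulting distributions of the secondary data are within $0.01$ in total variation. By Markov's inequality, more than $S-k$ secondary vectors differ from the primary vector with probability at most $Sw/(S-k)\le0.005$. Conditioning each prior on the complementary event gives mixtures of members of $\cP_{\mathrm{BT}}(k,0)$ whose secondary data have overlap at least $0.98$. Since $a\le3t\le\sigma_0/100$, the reduction applies, and $a\asymp\epsilon\sigma/\sqrt{\log(eS)}$ is unresolvable.

Finally, considering $\epsilon\le1/4$ and $\epsilon>1/4$ separately gives
\[
\log\frac{k^2}{Sg}=\log\Big(1+\frac{\epsilon^2S}g\Big)\le16\epsilon^2\log(eS).
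\]
Step 6 therefore recovers the bound of Step 5 up to a factor $C\log(eS)$. With Steps 1, 2 and 4, this completes part (ii).
\end{proof}

\end{document}
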